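# Sharp Asymptotics for Covertly Stabilizing an Unstable Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice keeps the $\gamma$-th moment of an unstable linear system below a level $c$. Willie sees $n$ samples of the state and must decide whether a controller is present. Amihood and Cohen proved that Willie eventually succeeds, and gave a sufficient observation time for Gaussian AR(1) systems. We find the optimal performance over all causal controllers and all detectors.

For a Gaussian AR(1) system with gain $|a|>1$, and any $c$ above the least feasible moment, the minimax sum of error probabilities is $(\kappa+o(1))|a|^{-n\gamma/(\gamma+1)}$ with an explicit $\kappa$. In the same setting we determine the trade-off between the two error exponents. When the miss probability vanishes subexponentially, the best false alarm exponent is $(a^2-1)/2$, whereas the earlier detector gives $\log|a|$. Next, we allow scalar noise with a finite $\gamma$-th moment and a bounded density that is positive near the origin. Under long-run constraints on the moment and the feedback rate, we express the best covertness of a horizon-independent controller through the ordinary rate–cost function. Finally, we find the minimax error exponent of stabilizable vector systems with nondegenerate Gaussian noise.

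## I. Introduction

An unstable plant diverges when left alone, so a plant that stays near its operating point suggests that someone is acting on it. The evidence is never conclusive, since the noise may happen to hold the state down for a long time. A monitor who needs very small error probabilities must take such trajectories seriously, and a hidden controller can exploit them. How fast can the monitor become certain? Which controller delays him most? Does that controller need more information about the state than an ordinary one?

We study these questions in the covert control model of Amihood and Cohen [1]. Alice acts on the system

$$X_k=aX_{k-1}+Z_k-U_k,\qquad X_0=0,\quad |a|>1, \tag{1}$$

so that $\mathbb E|X_k|^\gamma\le c$ for all $k$, while Willie observes the state. Their general result [1, Theorem 1] is that Willie can make the sum of his false alarm and miss probabilities, $\alpha+\beta$, arbitrarily small by comparing one sample $|X_n|$ with a threshold. For Gaussian noise they give a sufficient value of $n$. The theorem gives no lower bound on Willie's error and does not say whether the other samples help. Their paper also leaves open the three-fold trade-off between information, control and covertness.

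### A. Main Contribution

We strengthen [1, Theorem 1] in four ways. The first two concern Gaussian noise and any $c>\mathbb E|Z_1|^\gamma$.

1. Theorem 1 determines the minimax value of $\alpha+\beta$ up to a factor $1+o(1)$. A new detector improves the constant implied by [1], and a new controller shows that no detector does better.
2. Theorem 2 gives the optimal false alarm exponent as a function of the miss exponent. For small miss exponents, a detector that uses the trajectory is exponentially better than the detector of [1].
3. Theorem 3 gives the three-fold trade-off for (1), for the noise class and long-run constraints of Section II. Rate and control performance enter only through $c-J(R)$, where $J$ is the ordinary rate–cost function. If the noise has a finite moment of order above $\gamma$, the optimal order is attained, at some finite moment level, with $\lfloor|a|\rfloor+1$ symbols per sample.
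4. Theorem 4 gives the minimax exponent of stabilizable vector systems with nondegenerate Gaussian noise. Only the sufficiently fast unstable modes contribute to it.

We do not evaluate $J(R)$ in closed form, and we do not find the leading constant for vector systems.

### B. Related Work

*1) Covert communication and covert control.* The criterion $\alpha+\beta$ comes from covert communication [2], [3]. After [1], Santi et al. obtained error exponents [4] and a square-root law [5] for finite Markov decision processes. Those models have a recurrent nominal chain, so they do not cover (1). It is shown in [5] that one initial coin toss can help greatly under a total variation constraint, and we also use such a toss. To our knowledge, [1, Theorem 1] is the strongest earlier result for the present problem.

*2) Control.* The data rate needed for stabilization is studied in [6], [7], and the rate needed for a given cost in [8]–[10]. We borrow two standard devices from this literature. One is the subtraction of known controls to simulate another loop, as in [8]. The other is the minimum-energy controller, which moves the pole from $a$ to $1/a$ and underlies the signal-to-noise threshold $a^2-1$ of [11]. Our stopping rule is a one-time version of the threshold controller of [1], with a growing threshold.

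*3) Cyber-physical systems and detection.* Bai et al. [12] measure the stealth of an attack by a false alarm exponent, and trade it against estimation error. Norm thresholds are used to detect unstable loops in switching control [13]. Minimax testing over moment classes is treated by duality in [14], and our first detector has the form that this duality suggests. Here, however, the least favorable law must be produced by a causal controller that cannot cancel the current noise. Exponent trade-offs go back to Hoeffding [15], and Claim 3 is a sphere-packing argument in the style of [16].

## II. Problem Formulation

Fix $\gamma>0$. In the scalar results, the $Z_k$ are i.i.d. copies of a variable $Z$ with $\mathbb E|Z|^\gamma<\infty$, whose density is bounded and is positive near the origin. "Gaussian noise" means $Z\sim\mathcal N(0,\sigma^2)$.

**Definition 1.** A *controller* $\mu$ chooses $U_k$ as a measurable function of $X_0,\dots,X_{k-1}$ and a random seed $\xi$. The seed is independent of the noise and is not shown to Willie. The class $\mathcal C(c)$ consists of the controllers with $\sup_k\mathbb E|X_k|^\gamma\le c$.

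Willie applies a possibly randomized test to $X^n=(X_1,\dots,X_n)$. Under $\mathcal H_0$ there is no control and $X^n$ has law $P_0$. Under $\mathcal H_1$ Alice uses $\mu$ and the law is $P_\mu$. Let $\alpha$ be the probability of deciding $\mathcal H_1$ under $P_0$, and $\beta$ the probability of deciding $\mathcal H_0$ under $P_\mu$.

**Definition 2.** Let $e_n(\mu)=\inf_{\text{tests}}(\alpha+\beta)$, and put

$$\underline e_n(c)=\sup_{\mu\in\mathcal C(c)}e_n(\mu),\qquad \overline e_n(c)=\inf_{\text{tests}}\ \sup_{\mu\in\mathcal C(c)}(\alpha+\beta).$$

In the first quantity Willie knows the controller. In the second he knows only its moment bound. Clearly $\underline e_n(c)\le\overline e_n(c)$.

**Definition 3.** The *deadbeat* rule is $U_k=aX_{k-1}$, which gives $X_k=Z_k$. The *reflecting* rule is $U_k=(a-a^{-1})X_{k-1}$, which gives $X_k=a^{-1}X_{k-1}+Z_k$. The *idle* rule is $U_k=0$.

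**Definition 4.** In a *coded controller*, an encoder sends at step $k$ a message $F_k$ from a countable set, chosen as a function of $X^{k-1}$ and $\xi$. The action $U_k$ is a function of $F^k$ and $\xi$. The rate and the rate–cost function are

$$R(\mu)=\limsup_n\tfrac1nH(F^n\mid\xi),\qquad J(R)=\inf_{R(\mu)\le R}\ \limsup_k\mathbb E|X_k|^\gamma .$$

For $R=\infty$ we admit all controllers, so $J(\infty)=\inf_u\mathbb E|Z-u|^\gamma$. Let $R_0=\inf\{R:J(R)<\infty\}$.

Rounding $aX_{k-1}$ to an integer gives finite rate and cost, so $R_0<\infty$. Choosing between two controllers by means of $\xi$ shows that $J$ is convex. Hence $J$ is continuous on $(R_0,\infty)$.

### A. Notations

Logarithms are natural, $y^+=\max(y,0)$, and $\mathbb E[Y;\mathcal B]=\mathbb E[Y\mathbf 1_{\mathcal B}]$. The letter $C$ denotes positive constants that do not depend on time indices. We write

$$\bar X_k=\sum_{i=1}^ka^{k-i}Z_i,\qquad T_k=\sum_{i\ge k}|a|^{k-i}|Z_i|,\qquad \rho=|a|^{\gamma/(\gamma+1)} .$$

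Thus $\bar X$ is the uncontrolled trajectory. Its joint density is denoted by $p_0$.

The $T_k$ share one law. It has a finite $\gamma$-th moment, by Minkowski's inequality if $\gamma\ge1$ and by subadditivity if $\gamma<1$. Solving the recursion backward gives $\bar X_k=a^{k-n}\bar X_n-\sum_{i=k+1}^na^{k-i}Z_i$. Since $a\bar X_{k-1}=\bar X_k-Z_k$,

$$\max\{|\bar X_k|,\,|a\bar X_{k-1}|\}\le|a|^{k-n}|\bar X_n|+T_k,\qquad k\le n. \tag{2}$$

### B. Preliminaries

**Lemma 1.** If a measure $\nu$ satisfies $\nu\le P_0$ and $\nu\le P_\mu$, then $e_n(\mu)$ is at least the total mass of $\nu$.

*Proof.* If a test decides $\mathcal H_0$ with probability $\phi(X^n)$, then $\alpha+\beta\ge\int(1-\phi)\,d\nu+\int\phi\,d\nu$. ∎

**Lemma 2.** The sum $S=\sum_{k\ge1}a^{-k}Z_k$ has a bounded continuous density $f$, with $f_0:=f(0)>0$. Moreover:

(i) If $M_n=o(|a|^n)$, the densities of $\bar X_n$ and of $a\bar X_{n-1}$ equal $(f_0+o(1))|a|^{-n}$ uniformly on $[-M_n,M_n]$.

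(ii) If $\mathcal B$ is determined by $(Z_i)_{i\ge2}$ and $M>0$, then $\mathbb P\{\mathcal B,\ |\bar X_n|\le M\}\le CM|a|^{-n}\,\mathbb P\{\mathcal B\}$, with $C$ independent of $\mathcal B$ and $M$.

For Gaussian noise, $f_0=\sqrt{(a^2-1)/(2\pi\sigma^2)}$. Given $x>0$, which will be Alice's spare moment budget, define

$$d=\Big(\frac{(\gamma+1)x}{2f_0}\Big)^{\frac1{\gamma+1}},\quad D_k=d\,|a|^{\frac k{\gamma+1}},\quad \kappa(x)=2f_0d=(2f_0)^{\frac\gamma{\gamma+1}}\big((\gamma+1)x\big)^{\frac1{\gamma+1}}. \tag{3}$$

Note that $D_k^\gamma=d^\gamma\rho^k$ and $D_k|a|^{-k}=d\rho^{-k}$. For $m\ge2$ and $0<\eta<1$, let

$$\tau=\min\{k>m:|a\bar X_{k-1}|>D_k\},\qquad \mathcal A_n=\{|\bar X_n|\le(1-\eta)D_n\}. \tag{4}$$

**Lemma 3.** (i) $\mathbb E\big[|\bar X_k|^\gamma;\ |a\bar X_{k-1}|\le D_k\big]\to x$ as $k\to\infty$.

(ii) $\rho^n\mathbb P\{\mathcal A_n\}\to(1-\eta)\kappa(x)$, and $\rho^n\mathbb P\{\mathcal A_n,\ \tau\le n\}\le C\rho^{-m}$, with $C$ independent of $m$ and $n$.

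Appendices A and B prove Lemmas 2 and 3.

Finally, let $\psi(v)=\frac12(v-1-\log v)$. The Chernoff bound gives

$$\mathbb P\{\chi_m^2\le mv\}\le e^{-m\psi(v)}\quad(0<v\le1),\qquad \mathbb P\{\chi^2_m\ge mv\}\le e^{-m\psi(v)}\quad(v\ge1). \tag{5}$$

By Cramér's theorem, both bounds are tight up to a factor $e^{o(m)}$ [17, Section 2.2].

## III. Main Results

The first theorem concerns the Gaussian setting of [1, Theorem 1]. Put $c_*=\mathbb E|Z|^\gamma$. For Gaussian noise this is the least moment that a controller can attain.

**Theorem 1.** Consider (1) with Gaussian noise, and let $c>c_*$. Then

$$\lim_n\rho^n\,\underline e_n(c)=\lim_n\rho^n\,\overline e_n(c)=\kappa(c-c_*).$$

Moreover, for each $\varepsilon>0$ there is one controller $\mu\in\mathcal C(c)$, not depending on $n$, with $\liminf_n\rho^ne_n(\mu)\ge\kappa(c-c_*)-\varepsilon$.

In particular, as $\delta\to0$, the least number of samples that guarantees $\alpha+\beta\le\delta$ is

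$$\Big\lceil\frac{\gamma+1}{\gamma\log|a|}\,\log\frac{\kappa(c-c_*)}{\delta}+o(1)\Big\rceil ,$$

whether or not Willie knows the controller.

For comparison, solving the condition of [1, Theorem 1] for $\delta$ gives $\big(2(2f_0)^{\gamma/(\gamma+1)}c^{1/(\gamma+1)}+o(1)\big)\rho^{-n}$. Theorem 1 shows that this exponent is optimal. The constant is always too large, by a factor that is unbounded as $c\downarrow c_*$.

The proof uses two claims. The first supplies the detector and does not need Gaussian noise.

**Claim 1.** Fix $x>0$ and $L\ge0$. Let Willie decide $\mathcal H_0$ with probability

$$\phi_n(X_n)=\min\big\{1,\ (|X_n|^\gamma-L)^+/D_n^\gamma\big\}.$$

Then $\alpha+\beta\le(\kappa(x)+o(1))\rho^{-n}$, uniformly over controllers with $\mathbb E(|X_n|^\gamma-L)^+\le x$.

*Proof.* By (3), $\beta\le x/D_n^\gamma=\kappa(x)\rho^{-n}/(\gamma+1)$. The function $1-\phi_n$ vanishes outside a centered interval of length $O(D_n)$, and its integral is $\big(\frac{2\gamma}{\gamma+1}+o(1)\big)D_n$. Lemma 2(i) therefore gives $\alpha=\big(\frac{\gamma}{\gamma+1}\kappa(x)+o(1)\big)\rho^{-n}$. ∎

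In the scalar Gaussian proofs we rescale the state so that $\sigma=1$. This leaves $\kappa(c-c_*)$ unchanged.

**Claim 2.** Let $\Lambda(x^m)$ be the likelihood ratio of $m$ reflecting steps to $m$ idle steps. With $w_k=x_k-ax_{k-1}$ and $z_k=x_k-a^{-1}x_{k-1}$,

$$2\log\Lambda=(1-a^{-2})\Big(\sum_{k=1}^mw_k^2-x_m^2\Big)=(a^2-1)\Big(\sum_{k=1}^mz_k^2-x_m^2\Big).$$

*Proof.* By definition, $2\log\Lambda=\sum w_k^2-\sum z_k^2$. Expanding the squares gives $a^2z_k^2-w_k^2=(a^2-1)(x_k^2-x_{k-1}^2)$. Summing gives $a^2\sum z_k^2-\sum w_k^2=(a^2-1)x_m^2$. Eliminate either sum. ∎

The controllers for Theorems 1 and 2 share an *opening phase*. With probability $p$, Alice reflects during steps $1,\dots,m$. Otherwise she uses the deadbeat rule forever. We fix $p\in(0,1)$ so small that

$$(1-p)c_*+p\,c_*(1-a^{-2})^{-\gamma/2}\le c. \tag{6}$$

Under reflection the state is a centered Gaussian of variance at most $(1-a^{-2})^{-1}$. Thus (6) ensures $\mathbb E|X_k|^\gamma\le c$ for $k\le m$, whatever $m$ is.

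One might expect the coin toss to cost Alice a factor $p$. It does not, because reflection makes the trajectories that stay small much more likely than they are under $P_0$. Alice removes the surplus by rejection sampling.

*Proof of Theorem 1.* We first bound $\overline e_n(c)$ from above. The state $X_n$ is the sum of $Z_n$ and an independent variable. For Gaussian $Z$ we have $\mathbb P\{|Z+u|>t\}\ge\mathbb P\{|Z|>t\}$ for all $u,t$. Hence every $\mu\in\mathcal C(c)$ satisfies

$$\mathbb E(|X_n|^\gamma-L)^+=\mathbb E|X_n|^\gamma-\mathbb E\min\{|X_n|^\gamma,L\}\le c-\mathbb E\min\{|Z|^\gamma,L\}.$$

Apply Claim 1 and then let $L\to\infty$. This gives $\limsup\rho^n\overline e_n(c)\le\kappa(c-c_*)$.

For the lower bound, fix $0<x<c-c_*$, $0<\eta<1$ and a large $m$. Alice runs the opening phase. If she has reflected, she enters an idle mode with probability $\min\{1,1/(p\Lambda(X^m))\}$, and otherwise switches to the deadbeat rule forever. She leaves the idle mode at the first $k>m$ with $|aX_{k-1}|>D_k$, and uses the deadbeat rule from that step on.

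For $n>m$, let $\nu_n$ be the law of $X^n$ restricted to the event that Alice is in the idle mode at step $n$. Its density is

$$\min\{p\Lambda(x^m),1\}\ \mathbf 1\{|ax_{k-1}|\le D_k\text{ for }m<k\le n\}\ p_0(x^n). \tag{7}$$

Thus $\nu_n\le P_\mu$ and $\nu_n\le P_0$. At a step $k>m$ outside the idle mode, $X_k=Z_k$. Since the mode is chosen before $Z_k$ is drawn, (7) yields

$$\mathbb E|X_k|^\gamma\le c_*+\mathbb E\big[|\bar X_k|^\gamma;\ |a\bar X_{k-1}|\le D_k\big],\qquad k>m.$$

By Lemma 3(i) and (6), $\mu\in\mathcal C(c)$ for all large $m$.

Now define

$$\mathcal B_m=\Big\{\sum_{k=2}^mZ_k^2-(1+T_m)^2<\frac{2\log(1/p)}{1-a^{-2}}\Big\}.$$

This event does not involve $Z_1$. Its probability tends to zero with $m$, because the law of $T_m$ is fixed. For fixed $m$ and large $n$, (2) gives $|\bar X_m|\le1+T_m$ on $\mathcal A_n$. By Claim 2, $p\Lambda(\bar X^m)\ge1$ on $\mathcal A_n\setminus\mathcal B_m$. Therefore

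$$\begin{aligned}
\liminf_n\rho^ne_n(\mu)&\overset{(a)}{\ge}\liminf_n\rho^n\big(\mathbb P\{\mathcal A_n\}-\mathbb P\{\mathcal A_n,\tau\le n\}-\mathbb P\{\mathcal A_n\cap\mathcal B_m\}\big)\\
&\overset{(b)}{\ge}(1-\eta)\kappa(x)-C\rho^{-m}-C\,\mathbb P\{\mathcal B_m\},
\end{aligned}$$

where (a) uses Lemma 1 and (7), and (b) uses Lemmas 3(ii) and 2(ii). Take $x$ close to $c-c_*$, then $\eta$ small, and then $m$ large. ∎

**Remark 1.** Theorem 1 is unchanged if Willie sees $Y_k=X_k+V_k$, where the $V_k$ are i.i.d., independent of everything else, and have a finite $\gamma$-th moment. The lower bound persists, since a test on $Y^n$ is a randomized test on $X^n$. For the upper bound, use $|y+v|^\gamma\le(1+\eta)|y|^\gamma+C_\eta|v|^\gamma$. With $L'=(1+\eta+C_\eta)L$, it gives

$$\mathbb E(|Y_n|^\gamma-L')^+\le(1+\eta)\,\mathbb E(|X_n|^\gamma-L)^++C_\eta\,\mathbb E(|V_1|^\gamma-L)^+ .$$

Lemma 2(i) also holds for $\bar X_n+V_n$ (Appendix A), so Claim 1 applies to $Y_n$. Let $L\to\infty$ and then $\eta\to0$.

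### A. The trade-off between the two error exponents

A monitor may care much more about false alarms than about misses. Given a target $\beta_n$, define

$$\underline\alpha_n=\sup_{\mu\in\mathcal C(c)}\ \inf\{\alpha:\beta\le\beta_n\},\qquad \overline\alpha_n=\inf\Big\{\alpha:\sup_{\mu\in\mathcal C(c)}\beta\le\beta_n\Big\},$$

where the infima are over tests. Again $\underline\alpha_n\le\overline\alpha_n$.

For $0\le b<\gamma\log|a|$, put

$$\theta_b=1-\frac b{\gamma\log|a|},\qquad v_b=\min\{v\in[a^{-2},1]:\theta_b\psi(v)\le b\},$$

$$\mathcal E(b)=\log|a|-\frac b\gamma+\theta_b\,\psi(a^2v_b). \tag{8}$$

The function $\mathcal E$ is continuous. It can also be written as

$$\mathcal E(b)=\theta_b\big[\log|a|+\psi(a^2v_b)\big]=\theta_b\big[\psi(v_b)+\tfrac12(a^2-1)v_b\big]. \tag{9}$$

**Theorem 2.** Consider (1) with Gaussian noise and $c>c_*$. Suppose that $\beta_n\to0$ and $-\frac1n\log\beta_n\to b\in[0,\gamma\log|a|)$. Then

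$$\lim_n-\tfrac1n\log\underline\alpha_n=\lim_n-\tfrac1n\log\overline\alpha_n=\mathcal E(b).$$

In particular, $\mathcal E(0)=(a^2-1)/2$.

The detector of [1], with a threshold of order $e^{nb/\gamma}$, gives the first two terms of (8). The third term is the improvement, and it is positive exactly when $b<\theta_b\psi(a^{-2})$. At $a=2$ and $b=0$, the exponent rises from $\log2\approx0.69$ to $1.5$.

For $b>\gamma\log|a|$ there is nothing to trade. Alice can idle for all $n$ steps with probability of order $|a|^{-\gamma n}$, and use the deadbeat rule otherwise. This forces $\alpha\to1$.

The improvement comes from Alice's inability to cancel the current noise. As a result, no controller can concentrate the trajectory on a set of small volume.

**Claim 3.** For every controller, every Borel set $\mathcal D\subset\mathbb R^m$ and every $v\in(0,1)$,

$$\mathbb P\{X^m\in\mathcal D\}\le e^{-m\psi(v)}+(2\pi)^{-m/2}e^{-mv/2}\operatorname{vol}(\mathcal D).$$

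*Proof.* Condition on $\xi$. A trajectory $x^m$ then determines the noise values $z^m$ that produce it, and its density is $(2\pi)^{-m/2}e^{-\|z^m\|^2/2}$. By (5), the trajectories with $\|z^m\|^2\le mv$ have probability at most $e^{-m\psi(v)}$. On all others the density is at most $(2\pi)^{-m/2}e^{-mv/2}$. ∎

*Proof of Theorem 2.* **Willie's detector.** Fix $b'\in(b,\gamma\log|a|)$, and write $\theta=\theta_{b'}$ and $v=v_{b'}$. Let $m=\lfloor\theta n\rfloor$ and $M=|a|^{n-m}$. For every $\mu\in\mathcal C(c)$, Markov's inequality gives

$$\mathbb P\{|X_n|>M\}\le cM^{-\gamma}\le ce^{-nb'}. \tag{10}$$

If $v=a^{-2}$, Willie decides $\mathcal H_1$ when $|X_n|\le M$. Then $\alpha\le C|a|^{-m}\le Ce^{-n\mathcal E(b')}$ by Lemma 2(ii).

Otherwise $a^{-2}<v<1$ and $\theta\psi(v)=b'$. Let $W_k=X_k-aX_{k-1}$. Willie decides $\mathcal H_1$ when

$$|X_n|\le M\quad\text{and}\quad\Big(|X_m|>n\ \text{ or }\ \sum_{k=2}^mW_k^2\ge ma^2v\Big).$$

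Under $\mathcal H_0$ we have $W_k=Z_k$, and

$$\begin{aligned}
\alpha&\overset{(a)}{\le}\mathbb P\Big\{\Big|\sum_{i=m+1}^na^{m-i}Z_i\Big|>n-1\Big\}+CM|a|^{-n}\,\mathbb P\{\chi^2_{m-1}\ge ma^2v\}\\
&\overset{(b)}{\le}2e^{-(a^2-1)(n-1)^2/2}+Ce^{-m[\log|a|+\psi(a^2v)]}\ \le\ Ce^{-n\mathcal E(b')}.
\end{aligned}$$

Here (a) uses the backward formula for $\bar X_m$ and Lemma 2(ii). Step (b) uses (5) and the fact that the Gaussian sum has variance at most $1/(a^2-1)$.

A miss requires $|X_n|>M$ or $X^m\in\mathcal D$, where

$$\mathcal D=\Big\{x^m:\ |x_m|\le n,\ \sum_{k=2}^mw_k^2<ma^2v\Big\}.$$

The map $x^m\mapsto w^m$ has determinant one. Given $w_2,\dots,w_m$, the condition $|x_m|\le n$ confines $w_1$ to an interval of length $2n|a|^{1-m}$. A ball of radius $r$ in $\mathbb R^j$ has volume at most $(2\pi er^2/j)^{j/2}$. Hence

$$\operatorname{vol}(\mathcal D)\le2n|a|^{1-m}\Big(\frac{2\pi e\,ma^2v}{m-1}\Big)^{(m-1)/2}\le Cn\,(2\pi ev)^{m/2}.$$

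Claim 3 now gives $\mathbb P\{X^m\in\mathcal D\}\le Cne^{-m\psi(v)}\le Cne^{-nb'}$.

In both cases, using (10), $\sup_\mu\beta\le Cne^{-nb'}\le\beta_n$ for large $n$. Letting $b'\downarrow b$ proves $\liminf-\frac1n\log\overline\alpha_n\ge\mathcal E(b)$.

**Alice's controller.** Take $b'\in(0,b)$ if $b>0$, and $b'=0$ if $b=0$. Write $\theta=\theta_{b'}$, $v=v_{b'}$ and $m=\lceil\theta n\rceil$. The event $\mathcal G=\{\sum_{k\le m}Z_k^2\le mv\}$ has probability $e^{-m\psi(v)+o(n)}\ge e^{-nb'+o(n)}$.

Alice runs the opening phase, after which she knows $Z^m$. If she has reflected and $\mathcal G$ holds, she *releases* the system with probability

$$r=\min\{1,\ n^{-\gamma}e^{-nb'}/\mathbb P\{\mathcal G\}\}\quad(b'>0),\qquad r=1\quad(b'=0).$$

Releasing means idling at steps $m+1,\dots,n$. At all other steps after $m$ she uses the deadbeat rule.

The probability of release is $\zeta_n=pr\,\mathbb P\{\mathcal G\}$. It equals $e^{-nb'+o(n)}$ if $b'>0$, and it tends to $p/2$ if $b'=0$. In both cases $\beta_n\le\zeta_n/2$ for large $n$.

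We check the moment constraint. If $b'=0$ then $m=n$, and (6) suffices. Let $b'>0$. On release, the Cauchy–Schwarz inequality gives $|X_m|\le C\sqrt n$. Thus, for $m<k\le n$,

$$\mathbb E|X_k|^\gamma\le c_*+C\zeta_n\,n^{\gamma/2}|a|^{\gamma(n-m)}\le c_*+Cn^{-\gamma/2}.$$

So the controller lies in $\mathcal C(c)$ for large $n$.

Let $\nu$ be the law of $X^n$ restricted to the release event. Its density is $pr\Lambda\mathbf 1_{\mathcal G}\,p_0$. The second form of Claim 2 gives $\nu\le pr\,e^{(a^2-1)mv/2}P_0$. A test with $\beta\le\beta_n$ decides $\mathcal H_1$ on $\nu$-mass at least $\zeta_n/2$. Consequently, by (9),

$$\alpha\ge\tfrac12\,\mathbb P\{\mathcal G\}\,e^{-(a^2-1)mv/2}=e^{-n\mathcal E(b')+o(n)}.$$

If $b>0$, let $b'\uparrow b$. This proves $\limsup-\frac1n\log\underline\alpha_n\le\mathcal E(b)$. ∎

### B. Results under an information constraint

We return to the general noise of Section II. Alice now has a limited rate and does not know when Willie will decide. The moment constraint is imposed in the long run, as in [7].

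**Theorem 3.** Let $R_0<R\le\infty$ and $c>J(R)$. Over all controllers of rate at most $R$ with $\limsup_k\mathbb E|X_k|^\gamma\le c$,

$$\sup_\mu\ \liminf_n\ \rho^ne_n(\mu)=(2f_0)^{\frac\gamma{\gamma+1}}\Big((\gamma+1)\big(c-J(R)\big)\Big)^{\frac1{\gamma+1}} .$$

Thus, in this range, extra information does not change the exponent. It lowers the cost $J(R)$ of ordinary control, and only the remaining budget buys covertness. Bounds on $J$, such as those in [8], [9], translate directly into bounds on covertness.

For the converse we need to know that the cost $J(R)$ is incurred at states of bounded size. It then cannot be shared with the rare large excursions that confuse Willie. The following claim is proved in Appendix C.

**Claim 4.** Every controller admitted in Theorem 3 satisfies

$$\lim_{L\to\infty}\ \limsup_k\ \mathbb E\min\{|X_k|^\gamma,L\}\ge J(R).$$

*Proof of Theorem 3.* Fix an admitted $\mu$ and $\eta>0$. By Claim 4, there is an $L$ such that $\mathbb E(|X_n|^\gamma-L)^+\le c-J(R)+\eta$ for infinitely many $n$. Claim 1 gives $\liminf\rho^ne_n(\mu)\le\kappa(c-J(R)+\eta)$. Let $\eta\to0$.

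For achievability, fix $0<x<c-J(R)$. Choose a controller $\mu'$ of rate at most $R$ and long-run cost at most $c-x$. Let $X'_k$ and $U'_k$ be its states and actions when it is driven by the true noise.

Alice's encoder knows the past actions, so it can recover the past noise and simulate both $X'$ and $\bar X$. At step $k$ it sends the message of $\mu'$ and the flag $\mathbf 1\{\tau\le k\}$, with $\tau$ as in (4). The first $n$ flags take at most $n+1$ joint values, so they do not raise the rate. Alice applies

$$U_k=0\ \ (k<\tau),\qquad U_\tau=\sum_{j\le\tau}a^{\tau-j}U'_j,\qquad U_k=U'_k\ \ (k>\tau). \tag{11}$$

Since $X'_k=\bar X_k-\sum_{j\le k}a^{k-j}U'_j$, we obtain $X_k=\bar X_k$ for $k<\tau$ and $X_k=X'_k$ for $k\ge\tau$. Hence

$$\mathbb E|X_k|^\gamma\le\mathbb E|X'_k|^\gamma+\mathbb E\big[|\bar X_k|^\gamma;\ \tau>k\big].$$

By Lemma 3(i), the limit superior is at most $c$.

On $\{\tau>n\}$ the controlled and uncontrolled trajectories agree up to time $n$. Lemmas 1 and 3(ii) give

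$$\liminf_n\rho^ne_n(\mu)\ge\liminf_n\rho^n\,\mathbb P\{\tau>n\}\ge(1-\eta)\kappa(x)-C\rho^{-m}. \tag{12}$$

Let $m\to\infty$, then $\eta\to0$, and then $x\uparrow c-J(R)$. ∎

The construction also works with a fixed alphabet. We use the following result of Kostina et al. [7, Theorem 1]. Suppose a scalar system has gain $g\ge1$, and its initial state and noise variables are independent with bounded moments of some order above $\gamma$. Then a deterministic coded controller with $\lfloor g\rfloor+1$ symbols per step attains $\limsup_k\mathbb E|X_k|^\gamma<\infty$.

**Corollary 1.** Suppose also that $\mathbb E|Z|^{\gamma'}<\infty$ for some $\gamma'>\gamma$. Then a deterministic coded controller with $N=\lfloor|a|\rfloor+1$ symbols per step has $\sup_k\mathbb E|X_k|^\gamma<\infty$ and $e_n(\mu)=\Theta(\rho^{-n})$.

For $1<|a|<2$, one bit per sample therefore attains the optimal order of covertness.

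*Proof.* Choose an even $s$ with $N^{s-1}>a^s$, and act only at multiples of $s$. The sampled system has gain $a^s$. The cited theorem gives a controller $\mu'$ for it whose message fits in the first $s-1$ symbols of each block. Its $\gamma$-th moment is bounded at block ends, and hence at all times.

Use the last symbol of each block for the flag. Apply (11) at $\tau'=s\lceil\tau/s\rceil$ in place of $\tau$. Since $k<\tau'$ implies $\tau>k-s$, for $k>m+s$ we have

$$\mathbb E\big[|\bar X_k|^\gamma;\ \tau'>k\big]\le C+C\,\mathbb E\big[|\bar X_{k-s}|^\gamma;\ \tau>k-s\big].$$

This is bounded by Lemma 3(i), so the state has a bounded moment. As $\tau'\ge\tau$, the bound (12) still holds, and it is positive for large $m$. Claim 1 with $L=0$ gives the matching upper bound. ∎

### C. Vector systems

Consider the system

$$\mathbf X_k=\mathbf A\mathbf X_{k-1}+\mathbf Z_k-\mathbf B\mathbf U_k,\qquad \mathbf X_0=\mathbf 0, \tag{13}$$

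with i.i.d. centered Gaussian noise of positive definite covariance. Assume that $\mathbf G=\mathbf A-\mathbf B\mathbf K$ has spectral radius below one for some $\mathbf K$. List the unstable eigenvalues of $\mathbf A$, with algebraic multiplicity, as $|\lambda_1|\ge\dots\ge|\lambda_u|>1$, and assume $u\ge1$. Definitions 1 and 2 apply with the Euclidean norm. Here we put $c_*=\inf_\mu\sup_k\mathbb E\|\mathbf X_k\|^\gamma$.

**Theorem 4.** For (13) and any $c>c_*$, both $\underline e_n(c)$ and $\overline e_n(c)$ equal $e^{-nE+o(n)}$, where

$$E=\max_{1\le j\le u}\ \frac{\gamma}{\gamma+j}\sum_{i=1}^j\log|\lambda_i| .$$

If no $|\lambda_i|$ equals $e^{E/\gamma}$, both are $\Theta(e^{-nE})$.

Every unstable mode adds to the data rate needed for stabilization [6], but only those of modulus above $e^{E/\gamma}$ add to Willie's exponent. For instance, with $\gamma=2$ and $|\lambda_1|=8$, further modes of modulus at most $2$ leave $E$ unchanged.

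*Proof.* Let $h(t)=\sum_i(\log|\lambda_i|-t)^+$ and $t_*=E/\gamma$, so that $0<t_*<\log|\lambda_1|$. For $t\le t_*$,

$$h(t)=\max_{1\le j\le u}\Big(\sum_{i\le j}\log|\lambda_i|-jt\Big).$$

It follows that $h(t_*)=\gamma t_*=E$, and that $\gamma t\le h(t)$ for $t\le t_*$.

Fix $t\in(0,t_*]$. Split the state space into two $\mathbf A$-invariant subspaces. The fast one corresponds to the eigenvalues of modulus above $e^t$, and the slow one to the rest. Mark the components by $\mathrm f$ and $\mathrm s$. If the fast subspace has dimension $j$, then $|\det\mathbf A_{\rm f}|=e^{h(t)+jt}$. The uncontrolled trajectory satisfies

$$\bar{\mathbf X}^{\rm f}_n=\mathbf A_{\rm f}^{n-1}\Big(\mathbf Z_1^{\rm f}+\sum_{i=2}^n\mathbf A_{\rm f}^{1-i}\mathbf Z_i^{\rm f}\Big). \tag{14}$$

Given $\mathbf Z_2,\dots,\mathbf Z_n$, the condition $\|\bar{\mathbf X}_n^{\rm f}\|\le De^{nt}$ confines $\mathbf Z_1^{\rm f}$ to an ellipsoid. Its volume is a constant multiple of $D^je^{-nh(t)}$. Hence

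$$\mathbb P\{\|\bar{\mathbf X}_n\|\le De^{nt}\}\le CD^je^{-nh(t)}. \tag{15}$$

Let Willie decide $\mathcal H_1$ when $\|\mathbf X_n\|\le e^{nt_*}$. Then (15) and Markov's inequality give $\overline e_n(c)\le Ce^{-nE}$.

For the lower bound, take $t\in(0,t_*]$ with $e^t\ne|\lambda_i|$ for all $i$. For some $\eta>0$ and all $k\ge0$,

$$\|\mathbf A_{\rm f}^{-k}\|\le Ce^{-(t+\eta)k},\qquad\|\mathbf A_{\rm s}^k\|\le Ce^{(t-\eta)k}. \tag{16}$$

Let $\mathcal B_n$ be the event that $\|\mathbf Z_1^{\rm s}\|\le1$ and $\|\mathbf Z_i\|\le e^{it}$ for $2\le i\le n$. Gaussian tail bounds give $\inf_n\mathbb P\{\mathcal B_n\}>0$. On $\mathcal B_n$, by (14) and (16), the ellipsoid with $D=1$ lies in a fixed bounded set. The density of $\mathbf Z_1$ is bounded below on bounded sets, so

$$\mathbb P\{\mathcal B_n,\ \|\bar{\mathbf X}_n^{\rm f}\|\le e^{nt}\}\ge C^{-1}e^{-nh(t)}. \tag{17}$$

On the event in (17), apply (16) to the identities

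$$\bar{\mathbf X}_k^{\rm f}=\mathbf A_{\rm f}^{k-n}\bar{\mathbf X}_n^{\rm f}-\sum_{i=k+1}^n\mathbf A_{\rm f}^{k-i}\mathbf Z_i^{\rm f},\qquad \bar{\mathbf X}_k^{\rm s}=\sum_{i=1}^k\mathbf A_{\rm s}^{k-i}\mathbf Z_i^{\rm s}.$$

Summing the geometric series gives $\|\bar{\mathbf X}_k\|\le De^{kt}$ for all $k\le n$, with a constant $D$ independent of $n$. With this $D$, let $\tau$ now be the first $k$ with $\|\bar{\mathbf X}_k\|>De^{kt}$. Then $\mathbb P\{\tau>n\}\ge C^{-1}e^{-nh(t)}$.

Alice idles up to and including step $\tau$, and uses $\mathbf U_k=\mathbf K\mathbf X_{k-1}$ afterward. By (15) at time $k-1$,

$$q_k:=\mathbb E\big[\|\bar{\mathbf X}_k\|^\gamma;\ \tau\ge k\big]\le Ce^{k(\gamma t-h(t))}\le C.$$

Splitting according to the value of $\tau$, and using the geometric decay of $\|\mathbf G^k\|$,

$$\mathbb E\|\mathbf X_k\|^\gamma\le q_k+C\sum_{i<k}\big(\|\mathbf G^{k-i}\|^\gamma q_i+\mathbb P\{\tau=i\}\big)\le C.$$

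Alice uses this controller with a small fixed probability $p$. Otherwise she uses one whose moment bound is strictly below $c$. The mixture lies in $\mathcal C(c)$, and Lemma 1 gives

$$\underline e_n(c)\ge p\,\mathbb P\{\tau>n\}\ge C^{-1}e^{-nh(t)}.$$

Take $t=t_*$ if this value is allowed, and let $t\uparrow t_*$ otherwise. ∎

## Appendix

### A. Proof of Lemma 2

Let $S_n=a^{-n}\bar X_n$, with density $f_n$. Since $T_1<\infty$ almost surely, $S_n\to S$ almost surely. The density $f_2$ is a convolution of two square-integrable functions, so it is bounded and uniformly continuous.

For $n\ge2$ we have $f_n(y)=\mathbb Ef_2(y-S_n+S_2)$. Likewise, $S$ has the bounded continuous density $f(y)=\mathbb Ef_2(y-S+S_2)$. If $\omega$ is the modulus of continuity of $f_2$, bounded convergence gives

$$\sup_y|f_n(y)-f(y)|\le\mathbb E\,\omega(|S-S_n|)\to0.$$

The noise density is positive near zero, so $f_2$ is positive near zero. Also, $S-S_2$ falls in any neighborhood of zero with positive probability. Indeed, any finite number of its terms are small with positive probability, and the independent remainder tends to zero. Thus $f(0)>0$.

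The densities in (i) are $|a|^{-n}f_n(a^{-n}y)$ and $|a|^{-n}f_{n-1}(a^{-n}y)$, so (i) follows. In Remark 1, the density of $\bar X_n+V_n$ is $|a|^{-n}\mathbb Ef_n(a^{-n}(y-V_1))$. It has the same uniform asymptotics, by bounded convergence.

For (ii), condition on $(Z_i)_{i\ge2}$. The event $|\bar X_n|\le M$ then confines $Z_1$ to an interval of length $2M|a|^{1-n}$, and $Z_1$ has a bounded density. ∎

### B. Proof of Lemma 3

The function $g(y)=\mathbb E|y+Z|^\gamma$ is locally bounded. By dominated convergence, $g(y)/|y|^\gamma\to1$ as $|y|\to\infty$. By Lemma 2(i), the expectation in (i) equals

$$(f_0+o(1))|a|^{-k}\int_{-D_k}^{D_k}g(y)\,dy=(f_0+o(1))\frac{2d^{\gamma+1}}{\gamma+1}\to x.$$

The limit in (ii) follows directly from Lemma 2(i).

For the remaining bound, note that $|a|^{k-n}D_n\le D_k$ when $k\le n$. By (2), if $\mathcal A_n$ holds and $\tau=k\le n$, then $T_k>\eta D_k$. The last event does not involve $Z_1$. Lemma 2(ii) and Markov's inequality give

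$$\mathbb P\{\mathcal A_n,\ \tau\le n\}\le CD_n|a|^{-n}\sum_{k>m}\frac{\mathbb ET_1^\gamma}{(\eta D_k)^\gamma}\le C\rho^{-n}\rho^{-m}. \qquad ∎$$

### C. Proof of Claim 4

We remove the large excursions of $\mu$ at a small extra rate. Write $X_k=\hat X_k+Z_k$, where $\hat X_k=aX_{k-1}-U_k$ is independent of $Z_k$. The moment constraint gives a $k_1$ with $\sup_{k\ge k_1}\mathbb E|\hat X_k|^\gamma<\infty$.

Fix $\ell\ge1$. Let $\Delta_k$ be a nearest integer to $\hat X_k$ if $k\ge k_1$ and $|\hat X_k|>\ell$. Let $\Delta_k=0$ otherwise, and $\Delta_0=0$. A new controller simulates $\mu$, sends $\Delta_k$ along with each message, and applies $U_k+\Delta_k-a\Delta_{k-1}$. By induction, its state is $X_k-\Delta_k$.

To bound the extra rate, fix $\delta\in(0,1)$. Give weight $1-\delta$ to $0$ and weight $\delta/(4j^2)$ to each integer $j\ne0$. The weights sum to less than one, and $|\Delta_k|\le2|\hat X_k|$. By Gibbs' inequality, for $k\ge k_1$,

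$$H(\Delta_k)\le\log\frac1{1-\delta}+\mathbb E|\hat X_k|^\gamma\ \sup_{y>\ell}\,y^{-\gamma}\log\frac{16y^2}{\delta}.$$

Letting $\ell\to\infty$ and then $\delta\to0$ shows that $\epsilon(\ell):=\sup_kH(\Delta_k)\to0$. The new controller has rate at most $R+\epsilon(\ell)$.

Let $k\ge k_1$. If $|\hat X_k|\le\ell$, the new state is $X_k$, and $|X_k|\le\ell+|Z_k|$. Otherwise its magnitude is at most $|Z_k|+1$. The latter case is independent of $Z_k$ and has probability at most $C\ell^{-\gamma}$. Therefore

$$J(R+\epsilon(\ell))\le\limsup_k\mathbb E\min\{|X_k|^\gamma,L\}+\mathbb E\big((\ell+|Z|)^\gamma-L\big)^++C\ell^{-\gamma}.$$

Let $L\to\infty$ and then $\ell\to\infty$, and use the continuity of $J$ at $R$. For $R=\infty$ the same construction applies, with no need for the rate estimate. ∎
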